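\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\F}{\mathscr F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\uV}{\underline V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Turnpike Property of a Risk-Sensitive Linear-Quadratic Optimal Control Problem in Large Horizons with Regime Switching}
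\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We minimize an exponential moment of a uniformly convex quadratic cost for a linear system with regime switching and additive, possibly degenerate, noise. The nonhomogeneous terms are bounded functions of time and of the current regime. Because of the switching, the problem does not reduce to Riccati equations. We identify a critical risk parameter $\theta^*$, which does not depend on the transition rates of the irreducible chain. For every $0<\theta<\theta^*$, the normalized value functions and the optimal feedback laws converge exponentially as the horizon grows, the limit solves the ergodic problem, and the optimal pairs have the two-sided exponential turnpike property in mean square under the worst-case law. Under the original probability the turnpike property holds for small $\theta$, and it can fail for larger $\theta<\theta^*$. For $\theta>\theta^*$ the value has no bound that is linear in the horizon and quadratic in the state, and it is infinite on long horizons if the noise is nondegenerate.

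\medskip
\noindent{\bf Keywords.} Turnpike property, regime switching, risk-sensitive control, ergodic control, relative entropy, storage function.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93E15, 93E20, 60J27.

\section{Introduction}

On a complete probability space $(\Omega,\F,\PP)$, take a $d$-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$ with state space $\cM=\{1,\dots,m_0\}$ and generator $(\lambda_{ij})$. The {\it state equation} is
\begin{equation}\label{state}
\begin{cases}
dX(s)=[A(\alpha(s))X(s)+B(\alpha(s))u(s)+b(s,\alpha(s))]\,ds+\sigma(\alpha(s))\,dW(s),\quad s\in[t,T],\\
X(t)=x\in\R^n,\qquad \alpha(t)=i .
\end{cases}
\end{equation}
A {\it control} is a square-integrable $\R^m$-valued process, progressively measurable for the augmented filtration $(\F_s)_{s\ge t}$ of $(W(\cdot)-W(t),\alpha(\cdot))$. The running cost is
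\begin{gather*}
g(s,x,i,u)=g_0(x,i,u)+\ip{q(s,i)}{x}+\ip{r(s,i)}{u}+f(s,i),\\
g_0(x,i,u)=\tfrac12\big(\ip{Q(i)x}{x}+2\ip{S(i)x}{u}+\ip{R(i)u}{u}\big).
\end{gather*}
Two assumptions are in force throughout.

\medskip
{\bf(H1)} The chain $\alpha$ is irreducible, and $b,q,r,f$ are bounded Borel functions on $[0,\infty)\times\cM$.

{\bf(H2)} For each $i\in\cM$, the quadratic form $g_0(\cdot,i,\cdot)$ is positive definite on $\R^n\times\R^m$.

\medskip
\noindent The matrices $\sigma(i)\in\R^{n\times d}$ are arbitrary and may vanish. For a {\it risk parameter} $\theta>0$, put
\[
J_T(t,x,i;u)=\frac1\theta\log\E\exp\Big(\theta\int_t^Tg(s,X(s),\alpha(s),u(s))\,ds\Big).
\]

{\bf Problem (RS)$_T$.} Minimize $J_T(t,x,i;u)$ over all controls $u$.

\medskip
\noindent The infimum is denoted by $V_T(t,x,i)$, and the optimal pair for $t=0$ by $(\bar X_T^{x,i},\bar u_T^{x,i})$. With $\Ent$ denoting relative entropy,
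\[
J_T=\sup_{\QQ}\Big\{\EQ\int_t^Tg\,ds-\frac1\theta\Ent(\QQ|\PP)\Big\}.
\]
So this criterion also describes a controller who trusts neither the transition rates nor the law of the noise. The probability with density proportional to $\exp(\theta\int g\,ds)$ is called the {\it worst-case law}.

For the expected cost, which corresponds to $\theta=0$, much is known about large horizons. Sun--Wang--Yong \cite{SWY} began the study of turnpikes for stochastic linear-quadratic (LQ) problems. For systems with regime switching, Mei--Wang--Yong proved exponential turnpike estimates under mean-square stabilizability, first for homogeneous problems \cite{MWY1} and then for nonhomogeneous ones \cite{MWY2}. The latter paper is our starting point. The model for such results is the {\it strong turnpike property}
\begin{equation}\label{STP}
\E\big[|\bar X_T(t)-\bar X_\infty(t)|^2+|\bar u_T(t)-\bar u_\infty(t)|^2\big]\le K\big(e^{-\beta t}+e^{-\beta(T-t)}\big),\qquad t\in[0,T],
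\end{equation}
where $(\bar X_\infty,\bar u_\infty)$ does not depend on $T$. Mean-field problems and zero-sum games with switching are treated in \cite{MRW,LWZ}. These works rest on the convergence of Riccati equations. A turnpike theorem for a distributionally robust LQ problem in discrete time, without switching, appears in \cite{WJ}.

With one regime, Problem (RS)$_T$ is also solved by a Riccati equation, as Jacobson \cite{J} showed; see \cite{W,GD} for the long-horizon theory and its link with $H^\infty$ control. With several regimes, the Bellman equation contains the term
\[
\theta^{-1}\sum_{j\ne i}\lambda_{ij}\big(e^{\theta[V(t,x,j)-V(t,x,i)]}-1\big),
\]
which does not preserve quadratic functions. Moon--Ba\c sar \cite{MB} discuss this obstruction; see also Runolfsson \cite{Ru}. Ergodic risk-sensitive control has been developed by PDE methods \cite{FM,N}. Biswas--Pradhan \cite{BP} treat switching diffusions with nondegenerate noise and a compact control set, under stability or near-monotonicity hypotheses. Convergence of finite-horizon values for nondegenerate diffusions without switching is studied in \cite{IS,HAP}. We know of no earlier turnpike theorem for Problem (RS)$_T$ with switching, and of no determination of its admissible range of $\theta$. This paper provides both. Define
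\[
H^\theta(x,i,p)=\min_{u\in\R^m}\big\{\ip{p}{A(i)x+B(i)u}+g_0(x,i,u)\big\}+\frac\theta2|\sigma(i)^\top p|^2 .
\]

\begin{definition}
A {\it storage function at level $\theta$} is a function $U\in C^1(\R^n)$ with Lipschitz gradient such that $U(kx)=k^2U(x)$ for $k>0$ and
\begin{equation}\label{storage}
U(x)>0,\qquad H^\theta(x,i,\nabla U(x))<0\qquad\text{for all }x\ne0,\ i\in\cM .
\end{equation}
The {\it critical parameter} $\theta^*\in[0,\infty]$ is the supremum of the levels $\theta>0$ that have a storage function, with $\sup\varnothing=0$.
\end{definition}

The same $U$ has to serve all regimes, and neither $(\lambda_{ij})$ nor $b,q,r,f$ enters the definition. For example, take $n=m=1$, $Q=R=\sigma=1$, $S=0$, and two regimes with $(A,B)=(-1,0)$ and $(0,1)$. On each half-line $U=Px^2/2$, and \eqref{storage} reads $\theta<\min\{2P^{-1}-P^{-2},1-P^{-2}\}$. Hence $\theta^*=3/4$, although each regime alone has critical parameter $1$.

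Our results distinguish three cases.

\medskip
$\bullet$ {\bf Subcritical Case:} $0<\theta<\theta^*$. The normalized value functions and the optimal feedback laws converge exponentially (Theorem \ref{thm:conv}). The estimate \eqref{STP} holds under the worst-case law of the limit pair (Theorem \ref{thm:STP}). The limit control loses only a bounded amount on every horizon, so it solves the ergodic problem (Proposition \ref{prop:erg}).

$\bullet$ {\bf Small Risk Parameter.} If $\theta^*>0$, then \eqref{STP} holds under $\PP$ itself for all small $\theta>0$ (Theorem \ref{thm:P}). This does not extend to all $\theta<\theta^*$ (Example \ref{ex}), so the change of law in the subcritical case is needed.

$\bullet$ {\bf Supercritical Case:} $\theta>\theta^*$. No bound $V_T(0,x,i)\le K(1+T+|x|^2)$ is possible. If all $\sigma(i)\sigma(i)^\top$ are invertible, every control has infinite cost once $T$ is large (Theorem \ref{thm:sharp}).

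\medskip
The role of the Riccati equation is played by the identity \eqref{identity}. It expresses the convexity defect of the value function between two states as the mean-square distance between their optimal pairs plus the relative entropy of their worst-case laws. It is similar in spirit to the duality identity used for mean field games in \cite{CLLP}. We derive from it both the smoothness of the value function and the contraction of the optimal dynamics. We also borrow three known techniques: the coupling argument of \cite{HMS,BKS}, Gehring's self-improvement of integrability \cite{G}, and the convex envelope argument of \cite{ALL}.

Section \ref{sec:finite} collects estimates that are uniform in the horizon. Section \ref{sec:asym} constructs the limit feedback, and Section \ref{sec:STP} proves the turnpike property. Section \ref{sec:opt} concerns the ergodic problem and the sharpness of $\theta^*$. Section \ref{sec:rem} discusses the hypotheses, and Section \ref{sec:proofs} contains the longer proofs.

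\section{Optimal Control of Problem (RS)$_T$}\label{sec:finite}

Fix $\theta_1\in(0,\theta^*)$ and a storage function $U$ at level $\theta_1$, and let $0<\theta\le\theta_1$. We multiply $X,u,b,\sigma,q,r$ by $\sqrt\theta$ and $f$ by $\theta$, which turns the risk parameter into $1$. After adding a constant of order $\theta$ to $g$, we also have
\[
c|z|^2\le g\le K(1+|z|^2),\qquad z=(x,u).
\]
The theorems, Example \ref{ex} and Proposition \ref{prop:erg} are stated in the original variables. The auxiliary results and the proofs use the normalized ones. There, $K,c>0$ denote constants that may change from line to line, but do not depend on $\theta\in(0,\theta_1]$, the horizon, the time or the initial state. For a state-control pair $z=(X,u)$ we write $g(z)$ for $g(s,X(s),\alpha(s),u(s))$. We often omit $ds$ and the argument $\alpha(s)$.

The state equation gives the pathwise bound
\begin{equation}\label{path}
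\sup_{[t,t+1]}|X|^2\le K\Big(1+\int_t^{t+1}|z|^2+\chi_t\Big),\qquad \chi_t=\sup_{t\le s\le t+1}\Big|\int_t^s\sigma\,dW\Big|^2,
\end{equation}
and $\E[e^{c\chi_t}|\F_t]\le K$. A {\it variation} is an adapted pair $\zeta=(\xi,\upsilon)$ with $\dot\xi=A\xi+B\upsilon$ and $\xi(t)$ deterministic. The difference of two state-control pairs is a variation. Since $\big|\frac d{ds}|\xi|^2\big|\le K|\zeta|^2$,
\begin{equation}\label{var}
\sup_I|\xi|^2\le K\int_I|\zeta|^2
\end{equation}
whenever the interval $I$ has length at least $1$ or contains a zero of $\xi$.

We shall use the {\it entropy inequality} $\EQ Y\le\Ent(\QQ|\PP)+\log\E e^Y$, valid if $Y$ is bounded below or $\QQ$-integrable. For probabilities $\QQ,\QQ'$ with densities $\Lambda,\Lambda'$ and $\mathcal E=\Ent(\QQ|\QQ')$, we also need (see \cite[Section 2.4]{T})
\begin{equation}\label{pinsker}
\E\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\le\mathcal E,\qquad \|\QQ-\QQ'\|_{\rm TV}\le\min\big\{\sqrt{\mathcal E/2},\,1-\tfrac12e^{-\mathcal E}\big\}.
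\end{equation}

The storage function supplies a comparison control. Let $z^\circ=(X^\circ,u^\circ)$ be generated from $(t,x,i)$ by the Lipschitz feedback $\Theta^\circ(x,i)=-R(i)^{-1}[B(i)^\top\nabla U(x)+S(i)x]$.

\begin{proposition}\label{prop:ref}
There are constants $a>1$ and $\varepsilon,K_0>0$ such that, for $s\ge t$,
\begin{align}
\frac1a\log\E\exp\Big(a\int_t^sg(z^\circ)+aU(X^\circ(s))\Big)&\le U(x)+K_0\theta(s-t),\label{ref1}\\
\log\E\exp\Big(\int_t^{t+1}g(z^\circ)+U(X^\circ(t+1))\Big)&\le(1-\varepsilon)U(x)+K_0\theta.\label{ref2}
\end{align}
For each coordinate vector $e_k$ there is a variation $\zeta^k$ with $\xi^k(t)=e_k$ and $|\zeta^k(s)|\le Ke^{-c(s-t)}$.
\end{proposition}

\begin{proof}
The feedback $\Theta^\circ$ attains the minimum in $H^{\theta_1}(x,i,\nabla U(x))$. By \eqref{storage}, homogeneity and compactness of the unit sphere, there are $a>1$ and $\varepsilon>0$ such that, for all $\mu\in[1-\varepsilon,1]$,
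\[
\mu\ip{\nabla U}{Ax+B\Theta^\circ}+g_0(x,i,\Theta^\circ)+\tfrac a2\mu^2|\sigma^\top\nabla U|^2+\varepsilon U\le-c|x|^2 .
\]
Let $\mu(s)$ take values in $[1-\varepsilon,1]$ with $\dot\mu\le\varepsilon$, and apply It\^o's formula to $Y=\mu U(X^\circ)+\int(g(z^\circ)-K_0\theta)$. Mollifying $U$ shows that the second-order term is at most $K\theta\,ds$. The terms containing $b,q,r,f$ are at most $(c|X^\circ|^2+K\theta)\,ds$. For $K_0$ large,
\[
dY\le-\tfrac a2\mu^2|\sigma^\top\nabla U|^2ds+\mu\ip{\nabla U}{\sigma\,dW},
\]
so $\E e^{aY(s)}\le e^{aY(t)}$. The choice $\mu=1$ gives \eqref{ref1}. The choice $\mu(s)=1-\varepsilon+\varepsilon(s-t)$ and Jensen's inequality give \eqref{ref2}. Finally, along $\dot\xi=A\xi+B\Theta^\circ(\xi,\alpha)$ we have $\frac d{ds}U(\xi)\le-cU(\xi)$, which gives $\zeta^k$.
\end{proof}

To compare different horizons we need terminal costs. For a convex $C^1$ function $\varphi$, write
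\[
D_\varphi(y,x)=\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}.
\]
Let $\cK_N$ be the set of functions $\psi$ on $\R^n\times\cM$ that are convex and $C^1$ in $x$ and satisfy, in each regime,
\begin{equation}\label{class}
0\le\psi\le U+N,\qquad|\nabla\psi(y)-\nabla\psi(x)|\le N(1+|x|+|y|)\sqrt{D_\psi(y,x)} .
\end{equation}
Note that $0\in\cK_0$ and that $\mu\cK_N\subset\cK_N$ for $0\le\mu\le1$. For $\psi\in\cK_N$, {\it problem $(T,\psi)$} has value
\[
V(t,x,i)=\inf_u\log\E e^{\Gamma(z)},\qquad\Gamma(z)=\int_t^Tg(z)+\psi(X(T),\alpha(T)).
\]
Put $\uV(t)=\inf_{x,i}V(t,x,i)$ and $h=V-\uV$. Constants may now depend on $N$, but not on $\psi\in\cK_N$. The next three propositions are proved in Section \ref{sec:proofs}.

\begin{proposition}\label{prop:gap}
{\rm(i)} $V$ is finite, Borel, and convex in $x$. Each $(t,x,i)$ has a unique optimal pair $z$, and
\begin{equation}\label{DPP}
V(t,x,i)=\min_u\log\E\exp\Big(\int_t^sg+V(s,X(s),\alpha(s))\Big),\qquad t\le s\le T,
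\end{equation}
with the minimum attained at $z$. Conditionally on $\F_s$, the pair $z$ is optimal from $(s,X(s),\alpha(s))$.

{\rm(ii)} For $t\le s\le T$,
\begin{equation}\label{gap}
0\le h(t,x,i)\le U(x)+K,\qquad0\le\uV(t)-\uV(s)\le K+K_0\theta(s-t).
\end{equation}
Subgradients of $V(t,\cdot,i)$ at $x$ are bounded by $K(1+|x|)$. If $t\le T-1$, then $h(t,x,i)\ge c|x|^2-K$.
\end{proposition}

The worst-case law of the optimal pair is $\QQ=e^{\Gamma(z)-V(t,x,i)}\PP$. Its density on $\F_s$ is
\begin{equation}\label{density}
\Lambda(s)=\exp\Big(\int_t^sg(z)+V(s,X(s),\alpha(s))-V(t,x,i)\Big),
\end{equation}
and $\QQ(\cdot|\F_s)$ is the worst-case law from $(s,X(s),\alpha(s))$. Consequently each estimate below also holds conditionally on $\F_s$.

We compare $z$ with the optimal pair $z'=(X',u')$ from $(t,y,i)$ of a {\it second problem} $(T',\psi')$, where $\psi'\in\cK_N$. Its value is $V'$ and its worst-case law is $\QQ'$. Write $\hat z=z'-z$ and $\hat X=X'-X$.

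\begin{proposition}\label{prop:saddle}
{\rm(i)} For $t\le s\le T$,
\begin{equation}\label{energy}
\EQ\log\Lambda(s)+\EQ\int_t^s|z|^2\le K(1+|x|^2+s-t).
\end{equation}

{\rm(ii)} $V$ is $C^1$ in $x$, and the optimal control satisfies
\begin{equation}\label{feedback}
u(s)=-R^{-1}\big[B^\top\nabla V(s,X(s),\alpha(s))+SX(s)+r\big]\qquad\text{a.e.}
\end{equation}
For every variation $\zeta=(\xi,\upsilon)$ with $\EQ\int_t^s|\upsilon|^2<\infty$,
\begin{equation}\label{first}
\EQ\Big[\int_t^s\ip{\nabla g(z)}{\zeta}+\ip{\nabla V(s,X(s))}{\xi(s)}\Big]=\ip{\nabla V(t,x,i)}{\xi(t)}.
\end{equation}

{\rm(iii)} Let $D(s)=D_{V(s,\cdot,\alpha(s))}(X'(s),X(s))$. For $s\le T\wedge T'$,
\begin{equation}\label{mixed}
\EQ\Big[\int_t^sg_0(\hat z)+D(s)+(V'-V)(s,X'(s))\Big]\le D(t)+(V'-V)(t,y,i).
\end{equation}
If the two problems coincide, then
\begin{equation}\label{identity}
D_{V(t,\cdot,i)}(y,x)=\Ent(\QQ|\QQ')+\EQ\Big[\int_t^Tg_0(\hat z)+D_\psi(X'(T),X(T))\Big].
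\end{equation}
\end{proposition}

\begin{proposition}\label{prop:mom}
There is an exponent $\nu>2$ such that, for $\Xi=X$ on $[t,T]$ and for $\Xi=(X,X')$ on $[t,T\wedge T']$,
\begin{equation}\label{mom}
\big(\EQ|\Xi(s)|^\nu\big)^{2/\nu}\le K\big(1+e^{-c(s-t)}|\Xi(t)|^2\big).
\end{equation}
\end{proposition}

The identity \eqref{identity} now gives regularity that is uniform in the horizon, with no ellipticity.

\begin{proposition}\label{prop:reg}
Let $\varphi=V(t,\cdot,i)$ and $Z=1+|x|+|y|$. Then
\begin{equation}\label{reg}
|\nabla\varphi(y)-\nabla\varphi(x)|\le KZ\sqrt{D_\varphi(y,x)}\le KZ^2|y-x|,\qquad D_\varphi(y,x)\le K(1+|x|^2)|y-x|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let the two problems coincide, and write $D=D_\varphi(y,x)$. Put
\[
Y=\int_t^T\ip{\nabla g(z)}{\zeta^k}+\ip{\nabla\psi(X(T))}{\xi^k(T)},
\]
and define $Y'$ in the same way from $z'$. By \eqref{first}, $\partial_k\varphi(x)=\EQ Y$ and $\partial_k\varphi(y)=\E^{\QQ'}Y'$. The decay of $\zeta^k$, together with \eqref{class}, \eqref{mom} and \eqref{identity}, gives $\EQ|Y-Y'|\le KZ\sqrt D$.

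By \eqref{feedback} and \eqref{mom}, the second moment of $Y'$ is at most $KZ^2$ under both $\QQ$ and $\QQ'$. Factor $\Lambda-\Lambda'=(\sqrt\Lambda-\sqrt{\Lambda'})(\sqrt\Lambda+\sqrt{\Lambda'})$. The Cauchy--Schwarz inequality, \eqref{pinsker} and \eqref{identity} then give $|\EQ Y'-\E^{\QQ'}Y'|\le KZ\sqrt D$. This proves the first inequality.

Convexity gives $D\le|\nabla\varphi(y)-\nabla\varphi(x)|\,|y-x|$. Hence $\sqrt D\le KZ|y-x|$, which yields the second inequality, and the third when $|y-x|\le1$. When $|y-x|>1$, use $D\le KZ|y-x|$, which follows from the linear growth of $\nabla\varphi$.
\end{proof}

Thus the feedback \eqref{feedback} is locally Lipschitz with linear growth, and $X$ is the unique solution of the closed-loop equation. Since \eqref{density} is a multiplicative functional, $(X,\alpha)$ is Markov under $\QQ$, with transition operators
\[
P_{t,s}\varphi(x,i)=\EQ\varphi(X(s),\alpha(s)).
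\]
Applied with $\psi=0$, Propositions \ref{prop:gap} and \ref{prop:reg} provide one $N$ such that
\begin{equation}\label{inclass}
V_{T'}(T,\cdot,\cdot)-\uV_{T'}(T)\in\cK_N\qquad\text{for all }T\le T'.
\end{equation}
This $N$ is fixed from now on.

\section{Asymptotic Behavior of Optimal Controls}\label{sec:asym}

We first show that optimal trajectories approach each other under the worst-case law. By \eqref{mom}, there are $\tau\ge1$ and $K_1$ with
\begin{equation}\label{drift}
\EQ|X(t+\tau)|^2\le\tfrac12|x|^2+K_1 .
\end{equation}
For a constant $L_1\ge1$, define
\[
\varrho_t(x,y,i)=\big[(L_1+|x|^2)\,D_{V(t,\cdot,i)}(y,x)\big]^{1/2}.
\]

\begin{lemma}\label{lem:sync}
One can choose $L_1$ and $\kappa<1$ so that the following holds. Let $t+\tau\le T\wedge T'$. Suppose that, for some numbers $C$ and $\delta\ge0$, we have $|(V'-V)(s,x',j)-C|\le\delta(1+|x'|^2)$ for $s\in\{t,t+\tau\}$ and all $(x',j)$. Then
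\begin{equation}\label{sync}
\EQ\varrho_{t+\tau}\big(X(t+\tau),X'(t+\tau),\alpha(t+\tau)\big)\le\kappa\,\varrho_t(x,y,i)+K\sqrt\delta\,(1+|x|+|y|)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{var} and \eqref{reg},
\[
\int_t^{t+\tau}g_0(\hat z)\ge c|y-x|^2\ge\frac{c_1D(t)}{1+|x|^2}
\]
for some $c_1\in(0,1)$. Then \eqref{mixed} and \eqref{mom} give
\[
\EQ D(t+\tau)\le\Big(1-\frac{c_1}{1+|x|^2}\Big)D(t)+K\delta(1+|x|+|y|)^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{drift}, it suffices that
\[
\sup_x\Big(1-\frac{c_1}{1+|x|^2}\Big)\frac{L_1+K_1+|x|^2/2}{L_1+|x|^2}<1 .
\]
Let $c_2=c_1/(1+4K_1)$ and $L_1\ge K_1/c_2$. For $|x|^2\le4K_1$ the product is at most $(1-c_2)(1+c_2)$. For $|x|^2\ge4K_1$ the second factor is at most $(L_1+3K_1)/(L_1+4K_1)$.
\end{proof}

Different initial states have different worst-case laws, but \eqref{identity} bounds their relative entropy. Together with Lemma \ref{lem:sync}, this gives exponential loss of memory. The proof is in Section \ref{sec:proofs}.

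\begin{proposition}\label{prop:mix}
For every problem $(T,\psi)$ with $\psi\in\cK_N$, and every $\varphi\in\cK_N$,
\[
|P_{t,T}\varphi(x,i)-P_{0,T}\varphi(0,1)|\le Ke^{-c(T-t)}(1+|x|^2).
\]
\end{proposition}

\begin{theorem}\label{thm:conv}
Let {\rm(H1)--(H2)} hold and $0<\theta<\theta^*$. Problem {\rm(RS)}$_T$ has a unique optimal control, given by the feedback
\[
\Theta_T(t,x,i)=-R(i)^{-1}\big[B(i)^\top\nabla V_T(t,x,i)+S(i)x+r(t,i)\big].
\]
There are $K,\beta>0$ and a function $v(t,x,i)$, convex and $C^1$ in $x$, such that for all $0\le t\le T$ and $(x,i)$,
\begin{equation}\label{conv}
|V_T(t,x,i)-V_T(0,0,1)-v(t,x,i)|+|\nabla V_T(t,x,i)-\nabla v(t,x,i)|\le Ke^{-\beta(T-t)}(1+|x|^2).
\end{equation}
The gradient $\nabla v$ is locally Lipschitz and has linear growth in $x$, uniformly in $t$.
\end{theorem}

\begin{proof}
The feedback formula is \eqref{feedback}. Let $T'\ge T$ and $\psi=V_{T'}(T,\cdot,\cdot)-\uV_{T'}(T)$. By \eqref{inclass}, $\mu\psi\in\cK_N$ for $\mu\in[0,1]$. Fix $(t,x,i)$. Let $V^\mu,\Gamma^\mu,z^\mu,\QQ^\mu$ belong to problem $(T,\mu\psi)$, and put $E(\mu)=\E^{\QQ^\mu}\psi(X^\mu(T),\alpha(T))$. By \eqref{DPP},
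\[
V^0=V_T(t,x,i),\qquad V^1=V_{T'}(t,x,i)-\uV_{T'}(T).
\]
With $\hat z=z^{\mu'}-z^\mu$, the entropy inequality and \eqref{first} give
\begin{align*}
V^{\mu'}-V^\mu&\ge\E^{\QQ^\mu}\big[\Gamma^{\mu'}(z^{\mu'})-\Gamma^\mu(z^\mu)\big]\\
&\ge(\mu'-\mu)E(\mu)+\E^{\QQ^\mu}\Big[\int_t^Tg_0(\hat z)-K|\mu'-\mu|\big(1+|X^\mu(T)|+|\hat X(T)|\big)|\hat X(T)|\Big].
\end{align*}
Since $\hat X(t)=0$, we can use \eqref{var}. With Young's inequality and \eqref{mom} we obtain, for small $|\mu'-\mu|$,
\[
V^{\mu'}-V^\mu\ge(\mu'-\mu)E(\mu)-K(1+|x|^2)(\mu'-\mu)^2 .
\]
Apply this in both directions to neighboring points of the grid $\{l/k:0\le l\le k\}$. As $E$ is bounded,
\[
V^1-V^0=\lim_{k\to\infty}\frac1k\sum_{l=1}^kE(l/k).
\]
Subtract the same formula for the initial triple $(0,0,1)$, and use Proposition \ref{prop:mix}. The function
\[
w=[V_{T'}-V_{T'}(0,0,1)]-[V_T-V_T(0,0,1)]
\]
therefore satisfies
\begin{equation}\label{cauchy}
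|w(t,x,i)|\le Ke^{-c(T-t)}(1+|x|^2).
\end{equation}
By \eqref{reg}, $\nabla w$ has Lipschitz constant $K(1+|x|^2)$ on the unit ball around $x$. A difference quotient with step $e^{-c(T-t)/2}$ gives
\begin{equation}\label{cauchy2}
|\nabla w(t,x,i)|\le Ke^{-c(T-t)/2}(1+|x|^2).
\end{equation}
So the limit $v$ exists, and $T'\to\infty$ gives \eqref{conv}. Convexity and the gradient bounds pass to the limit.
\end{proof}

Define $\Theta_\infty$ by replacing $\nabla V_T$ with $\nabla v$ in $\Theta_T$. Let $(\bar X_\infty^{y,i},\bar u_\infty^{y,i})$ be the pair generated by $\Theta_\infty$ from $(0,y,i)$. Optimal and limit controls are always taken in their feedback versions. Set
\[
\Lambda_\infty(t)=\exp\Big\{\theta\Big(\int_0^tg(\bar X_\infty^{y,i},\bar u_\infty^{y,i})\,ds+v(t,\bar X^{y,i}_\infty(t),\alpha(t))-v(0,y,i)\Big)\Big\}.
\]
The noise is additive, so \eqref{conv} and Gronwall's inequality show that $(\bar X^{y,i}_T,\bar u_T^{y,i})$ converges to the limit pair almost surely, uniformly on bounded intervals. The densities \eqref{density} then converge almost surely to $\Lambda_\infty(t)$, and they are uniformly integrable by \eqref{energy}. Hence $\Lambda_\infty$ is a martingale of mean one. The {\it worst-case law of the limit pair} is defined on each $\F_t$ by $\QQ_\infty^{y,i}=\Lambda_\infty(t)\PP$.

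\section{Strong Turnpike Property}\label{sec:STP}

\begin{theorem}\label{thm:STP}
Let {\rm(H1)--(H2)} hold and $0<\theta<\theta^*$. There are $K,\beta>0$ such that, for all $x,y\in\R^n$, $i\in\cM$ and $0\le t\le T$,
\begin{multline}\label{main}
\E^{\QQ_\infty^{y,i}}\Big[|\bar X_T^{x,i}(t)-\bar X_\infty^{y,i}(t)|^2+|\bar u_T^{x,i}(t)-\bar u_\infty^{y,i}(t)|^2\Big]\\
\le K(1+|x|+|y|)^3\big(e^{-\beta t}+e^{-\beta(T-t)}\big).
\end{multline}
\end{theorem}

\begin{proof}
Let $T_1\ge T+1$. Take as the first problem $(T_1,0)$ started at $y$, with pair $z$ and worst-case law $\QQ$. Take as the second problem $(T,0)$ started at $x$, with pair $z'$. Put $Z(s)=1+|X(s)|+|X'(s)|$ and $\varrho(s)=\varrho_s(X(s),X'(s),\alpha(s))$.

By \eqref{cauchy}, Lemma \ref{lem:sync} applies on $[s,s+\tau]\subset[0,T]$ with $\delta=Ke^{-c(T-s)}$. With \eqref{mom}, it gives
\[
\EQ\varrho(s+\tau)\le\kappa\,\EQ\varrho(s)+KZ(0)^2e^{-c(T-s)}.
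\]
Also $\varrho(s)\le KZ(s)^2$, so $\EQ\varrho(s)\le KZ(0)^2$. By \eqref{identity} and \eqref{var}, $\varrho(t)\ge c|\hat X(t)|$, since $t\le T_1-1$. Iterating along the points $t-k\tau\ge0$, we obtain
\[
\EQ|\hat X(t)|\le KZ(0)^2\big(e^{-ct}+e^{-c(T-t)}\big).
\]
The feedback formula, \eqref{reg} and \eqref{cauchy2} give the two bounds
\[
|\hat z(t)|\le KZ(t),\qquad|\hat z(t)|\le KZ(t)^2\big(|\hat X(t)|+e^{-c(T-t)}\big).
\]
Choose $0<\eta\le1/6$ with $(2+2\eta)/(1-2\eta)\le\nu$. By H\"older's inequality and \eqref{mom},
\begin{align*}
\EQ|\hat z(t)|^2&\le K\,\EQ\Big[Z(t)^{2+2\eta}\big(|\hat X(t)|+e^{-c(T-t)}\big)^{2\eta}\Big]\\
&\le KZ(0)^{2+6\eta}\big(e^{-ct}+e^{-c(T-t)}\big)^{2\eta}.
\end{align*}
Write the left side as $\E[\Lambda(t)|\hat z(t)|^2]$, let $T_1\to\infty$, and apply Fatou's lemma.
\end{proof}

The proof works from any initial time $s$, with $e^{-\beta(t-s)}$ in place of $e^{-\beta t}$. In normalized variables its constants are uniform in $\theta\le\theta_1$. These two facts let us return to the original probability.

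\begin{theorem}\label{thm:P}
Let {\rm(H1)--(H2)} hold and $\theta^*>0$. There are $\theta_0\in(0,\theta^*)$ and $\beta_0>0$ with the following property. For $0<\theta\le\theta_0$ and $x,y\in\R^n$ there is $C=C(\theta,x,y)$ such that, for all $i$ and $0\le t\le T$,
\begin{equation}\label{mainP}
\E\Big[|\bar X_T^{x,i}(t)-\bar X_\infty^{y,i}(t)|^2+|\bar u_T^{x,i}(t)-\bar u_\infty^{y,i}(t)|^2\Big]\le C\big(e^{-\beta_0t}+e^{-\beta_0(T-t)}\big).
\end{equation}
\end{theorem}

\begin{proof}
We first bound the tails under $\PP$. For an optimal pair, put $h_k=h(k,X(k),\alpha(k))$. By \eqref{density} and \eqref{gap},
\[
\E\Big[\exp\Big(h_{k+1}+\int_k^{k+1}g\Big)\Big|\F_k\Big]\le Ke^{h_k}.
\]
By \eqref{path} and \eqref{gap}, $\eta h_{k+1}\le\int_k^{k+1}g+K\eta(1+\chi_k)$ for small $\eta>0$. The Cauchy--Schwarz inequality gives $\E[e^{(1+\eta)h_{k+1}/2}|\F_k]\le Ke^{h_k/2}$. Thus $(\E e^{h_{k+1}/2})^{1+\eta}\le K\E e^{h_k/2}$, and $\E e^{h_k/2}$ is bounded uniformly in $k$ and $T$.

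Now $h_k\ge c|X(k)|^2-K$ for $k\le T-1$, and the linear growth of the feedback covers the remaining times. Fatou's lemma covers the limit pair. With $Z(t)=1+|\bar X_T^{x,i}(t)|+|\bar X_\infty^{y,i}(t)|$, we conclude that
\begin{equation}\label{tails}
\E e^{cZ(t)^2}\le C .
\end{equation}

Let $\ell=t\wedge(T-t)$ and $s=t-\ell$, and let $\Delta$ be the bracket in \eqref{mainP}. By \eqref{gap},
\[
\Lambda_\infty(t)/\Lambda_\infty(s)\ge\exp\big(-KZ(s)^2-K_0\theta\ell\big).
\]
Estimate \eqref{main}, started at time $s$, therefore gives
\[
\E[\Delta|\F_s]\le K\exp\big(K_2Z(s)^2+K_0\theta\ell-\beta\ell\big)
\]
for some $K_2$. Take $\theta_0=\min\{\theta_1,\beta/(2K_0)\}$. On the event $\{K_2Z(s)^2\le\beta\ell/4\}$ the right side is at most $Ke^{-\beta\ell/4}$. By \eqref{tails}, the complement has probability at most $Ce^{-c\ell}$, and $\E\Delta^2\le C$. The Cauchy--Schwarz inequality finishes the proof.
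\end{proof}

The restriction to small $\theta$ cannot be removed.

\begin{example}\label{ex}
Let $n=m=1$, $\cM=\{1,2\}$, $\lambda_{12}=\lambda_{21}=1$, and
\[
A(1)=7,\quad A(2)=-1,\quad B=Q=R=1,\quad S=\sigma=b=q=r=0,\quad f(1)=-1,\quad f(2)=0 .
\]
The function $U=10x^2$ is a storage function at every level, so $\theta^*=\infty$. We claim that \eqref{mainP} fails for $\theta\ge300$, $x\ne0$ and $y=0$, whatever $C$ and $\beta_0>0$ are.

The value functions are even, so the optimal and limit pairs from $0$ vanish. By Proposition \ref{prop:erg} below, $v(t,x,i)=v(0,x,i)-\gamma t$. Put $\varphi_i=e^{\theta v(0,0,i)}$. The martingale property of $\Lambda_\infty$ gives
\[
-\theta+\varphi_2/\varphi_1-1=\theta\gamma=\varphi_1/\varphi_2-1,
\]
so $\varphi_2/\varphi_1\ge\theta$. Under $\QQ^{0,i}_\infty$ the chain leaves regime $1$ at rate $\varphi_2/\varphi_1$ and enters it at rate $\varphi_1/\varphi_2$. Hence $\QQ_\infty^{0,i}(\alpha(t)=1)\le e^{-\theta t}+\theta^{-2}$.

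The control $u=-8X\one_{\{\alpha=1\}}$ produces $X(t)=xe^{-t}$. Its quadratic cost is at most $x^2I$, where
\[
I=\frac14+32\int_0^\infty e^{-2t}\one_{\{\alpha(t)=1\}}\,dt\le17 .
\]
If $\QQ_T$ is the worst-case law from the state $0$, then
\[
V_T(0,x,i)-V_T(0,0,i)\le\theta^{-1}\log\E^{\QQ_T}e^{\theta x^2I}\le x^2e^{17\theta x^2}\,\E^{\QQ_T}I .
\]
Moreover $\lim_T\E^{\QQ_T}I\le\frac14+\frac{64}\theta<\frac12$. For small $|x|$, convexity and evenness now give
\[
x\,\partial_xv(0,x,i)\le v(0,2x,i)-v(0,0,i)\le2x^2 .
\]
The limit trajectory from $x\ne0$ never reaches $0$, and while it is small it satisfies $\frac d{dt}\log|\bar X_\infty|\ge A(\alpha)-2$. Under $\PP$ the right side has time average $1$. Almost surely, therefore, $\bar X^{x,i}_\infty(t)$ does not tend to $0$.

On the other hand, \eqref{mainP} with $T\to\infty$ would put $\bar X_\infty^{x,i}$ and its derivative in $L^2(0,\infty)$ almost surely, and this forces convergence to $0$. The claim follows. Near the turnpike the controller acts as if regime $1$ were rare, and its gain is too weak for the actual switching.
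\end{example}

\section{Optimality of the Limit Pair and Sharpness of $\theta^*$}\label{sec:opt}

\subsection{Subcritical Case}

\begin{proposition}\label{prop:erg}
Let {\rm(H1)--(H2)} hold and $0<\theta<\theta^*$. Then $|V_T(0,x,i)|\le K(T+|x|^2)$ and
\begin{equation}\label{regret}
0\le J_T(0,x,i;\bar u_\infty^{x,i})-V_T(0,x,i)\le K\big(1+e^{-\beta T}|x|^2\big).
\end{equation}
In particular, $\bar u_\infty^{x,i}$ minimizes both $\limsup_TJ_T/T$ and $\liminf_TJ_T/T$. If $b,q,r,f$ do not depend on time, there are constants $\gamma,\gamma_0$ such that $v(t,x,i)=v(0,x,i)-\gamma t$ and
\[
|V_T(0,x,i)-\gamma T-\gamma_0-v(0,x,i)|\le Ke^{-\beta T}(1+|x|^2).
\]
\end{proposition}

\begin{proof}
The first bound follows from \eqref{ref1}. Put $a_T=V_T(0,0,1)$. Since $\E\Lambda_\infty(T)=1$,
\[
J_T(0,x,i;\bar u^{x,i}_\infty)\le v(0,x,i)-\inf v(T,\cdot,\cdot).
\]
By \eqref{gap}, and by \eqref{conv} at $t=T$, we have $\inf v(T,\cdot,\cdot)\ge v(T,0,1)-K\ge-a_T-K$. Now \eqref{conv} at $t=0$ gives \eqref{regret}.

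In the autonomous case $V_T(t,\cdot,\cdot)=V_{T-t}(0,\cdot,\cdot)$. Hence $v(t,x,i)=v(0,x,i)+v(t,0,1)$ and
\[
|a_{T-t}-a_T-v(t,0,1)|\le Ke^{-\beta(T-t)}.
\]
The Borel function $v(\cdot,0,1)$ is thus additive, so it equals $-\gamma t$ for some $\gamma$. The last estimate then shows that $a_T-\gamma T$ converges exponentially to a limit $\gamma_0$.
\end{proof}

\subsection{Supercritical Case}

Above $\theta^*$, even the first bound of Proposition \ref{prop:erg} is lost. The proof is in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:sharp}
Let {\rm(H1)--(H2)} hold and $\theta>\theta^*$. Then
\[
\sup_{T,x,i}\frac{V_T(0,x,i)}{1+T+|x|^2}=\infty .
\]
If in addition $\sigma(j)\sigma(j)^\top$ is invertible for every $j$, then for each $(x,i)$ we have $V_T(0,x,i)=\infty$ for all large $T$.
\end{theorem}

\section{Concluding Remarks}\label{sec:rem}

For the expected cost, the relevant hypothesis is mean-square stabilizability, which depends on the transition rates. For a positive risk parameter it is replaced by \eqref{storage}, which does not. We make no claim at $\theta=\theta^*$.

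In two respects our setting is narrower than that of \cite{MWY2}. First, the noise is additive. Already for the mean-square stable equation $dX=-X\,dt+X\,dW$ with $X(0)\ne0$, the integral $\int_0^TX^2dt$ has no exponential moment.

Second, the nonhomogeneous terms depend only on time and on the current regime. Bounded terms with permanent memory can destroy convergence for every $\theta>0$. To see this, take one regime, $n=m=1$, $A=-1$, $B=Q=R=1$ and $S=\sigma=b=r=0$. Let a fair random sign $\epsilon$ be revealed at time $1$, and put $q=\epsilon\one_{[1,2]}$ and $f(t)=\epsilon\cos(t-1)\one_{\{t\ge1\}}$. For $T\ge2$, solving the deterministic problem on $[1,T]$ leaves the functional
\[
\int_0^1g_0\,dt+\tfrac12p_TX(1)^2+\theta^{-1}\log\cosh\big(\theta[\pi_TX(1)+\sin(T-1)]\big),
\]
where $p_T\in[0,1]$ and $\pi_T\in[e^{-2},1]$. Its minimizer vanishes when $\sin(T-1)=0$ and stays away from zero when $\sin(T-1)=1$.

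\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
{\it Step 1. Existence and dynamic programming.} The functional $\log\E e^\Gamma$ is jointly convex in $(x,u)$ by H\"older's inequality, and it is finite at $z^\circ$ by \eqref{ref1}. So $V$ is finite and convex. As a function of $u\in L^2$, $\E e^\Gamma$ is strictly convex on its domain, lower semicontinuous by Fatou's lemma, and coercive by Jensen's inequality. It therefore has a unique minimizer.

Conditionally on $\F_s$, a control is again a control for the triple $(s,X(s),\alpha(s))$. This gives ``$\ge$'' in \eqref{DPP}. For the converse, let $\eta>0$. Triangulate $\R^n$ so finely that the piecewise affine interpolant of $V(s,\cdot,j)$ exceeds $V(s,\cdot,j)$ by at most $\eta$. At each point use the barycentric combination of the optimal controls of the vertices. This control depends measurably on the point and is $\eta$-optimal by joint convexity. Concatenation gives ``$\le$''. For the optimal pair equality must hold in the conditioning, which is the last assertion of (i).

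{\it Step 2. Basic inequalities.} Put
\[
L(t)=\sup_{x,i}[V(t,x,i)-U(x)],\qquad G(t)=L(t)-\uV(t)\ge0 .
\]
For $t\le s$, \eqref{DPP} and \eqref{ref1} give
\begin{equation}\label{mono}
\uV(s)\le\uV(t),\qquad L(t)\le L(s)+K_0\theta(s-t).
\end{equation}
Since $G(T)\le N$, the function $G$ is finite. We have $0\le h\le U+G$. Convexity on the ball of radius $1+|x|+\sqrt{G(t)}$ around $x$ shows that every subgradient $p$ at $x$ satisfies
\begin{equation}\label{subgrad}
|p|\le K\big(1+|x|+\sqrt{G(t)}\big).
\end{equation}

Insert $z^\circ$ in \eqref{DPP} and let $s\downarrow t$. By \eqref{subgrad} and the uniform integrability supplied by \eqref{ref1}, we get $V(t,x,i)\le\liminf_{s\downarrow t}V(s,x,i)$. A function that is semicontinuous from one side is Borel. Since $V$ is continuous in $x$, it is jointly Borel.

For $t\le T-1$, let $z$ be optimal from $(t,x,i)$. Then \eqref{DPP}, \eqref{ref2} and Jensen's inequality give
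\begin{equation}\label{two}
\uV(t+1)+c\,\E\int_t^{t+1}|z|^2\le V(t,x,i)\le L(t+1)+(1-\varepsilon)U(x)+K .
\end{equation}

{\it Step 3. $G$ is bounded.} Suppose that $t\le T-2$ and $G(t)\ge\max\{G(t+1),G(t+2)\}$. By \eqref{mono},
\begin{gather*}
\uV(t)-\uV(t+1)\le L(t)-L(t+1)\le K,\\
L(t+2)-L(t+1)\le L(t+2)-L(t)+K\le K .
\end{gather*}
Choose $(x,j)$ with $V(t+1,x,j)-U(x)\ge L(t+1)-1$. The upper bound in \eqref{two}, at time $t+1$, shows that $|x|\le K$. Choose $(y,i)$ with $V(t,y,i)\le\uV(t)+1$. By the lower bound in \eqref{two} and by \eqref{path}, its optimal state satisfies $\E|X(t+1)|\le K$.

The event $\{\alpha(t+1)=j\}$ has probability at least $c$. Restrict \eqref{DPP} to this event, and use Jensen's inequality and \eqref{subgrad}:
\begin{align*}
\uV(t)+1&\ge\log c+\E\big[V(t+1,X(t+1),j)\,\big|\,\alpha(t+1)=j\big]\\
&\ge V(t+1,x,j)-K\big(1+\sqrt{G(t+1)}\big)\ge L(t)-K\big(1+\sqrt{G(t)}\big).
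\end{align*}
Hence $G(t)\le K(1+\sqrt{G(t)})$, that is, $G(t)\le K$. So in all cases $G(t)\le\max\{G(t+1),G(t+2),K\}$ for $t\le T-2$. By \eqref{mono}, $G\le N+K$ on the last two units of time. Backward induction gives $G\le K$ on $[0,T]$.

Now \eqref{gap} follows from \eqref{mono} and $\uV\le L$, and the subgradient bound follows from \eqref{subgrad}. The lower bound on $h$ follows from \eqref{two}, \eqref{path} and \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:saddle}]
(i) Put $Y=\int_t^sg(z)+h(s,X(s))\ge0$, and define $Y^\circ$ in the same way from $z^\circ$. By \eqref{DPP} and convexity,
\[
\E e^Y\le\E e^{Y+\mu(Y^\circ-Y)},\qquad0<\mu\le1 .
\]
As $\mu\downarrow0$, the difference quotients decrease from the integrable variable $e^{Y^\circ}-e^Y$ to $e^Y(Y^\circ-Y)$. The latter is therefore integrable and has nonnegative mean. Since $e^Y(aY^\circ-Y)\le e^{aY^\circ}$,
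\[
(a-1)Ye^Y\le e^{aY^\circ}-ae^Y(Y^\circ-Y).
\]
By \eqref{ref1} and \eqref{gap}, it follows that $\EQ Y<\infty$. Also $\EQ\log\Lambda(s)=\EQ Y-\log\E e^Y\le\EQ Y$. The entropy inequality gives
\[
a\,\EQ Y\le a\,\EQ Y^\circ\le\EQ Y+\log\E e^{aY^\circ}\le\EQ Y+K(1+|x|^2+s-t),
\]
which proves \eqref{energy}.

By the entropy inequality, every pair of finite cost lies in $L^2(ds\otimes\QQ)$. The same inequality shows that $\sup_s|\int_t^s\sigma\,dW|$ lies in $L^2(\QQ)$. Hence the supremum of the state of such a pair also lies in $L^2(\QQ)$. This justifies the expectations below.

(ii) For a variation $\zeta$, write
\[
\dot\Gamma\zeta=\int_t^T\ip{\nabla g(z)}{\zeta}+\ip{\nabla\psi(X(T))}{\xi(T)} .
\]
Let $p$ be a subgradient of $V(t,\cdot,i)$ at $x$, and let $\tilde z$ be a pair of finite cost from $(t,\tilde x,i)$. Then
\[
V(t,x,i)+\mu\ip p{\tilde x-x}\le\log\E e^{\Gamma(z+\mu(\tilde z-z))},\qquad0<\mu\le1 .
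\]
Monotone convergence of the difference quotients gives $\ip p{\tilde x-x}\le\EQ\dot\Gamma(\tilde z-z)$.

If $\zeta$ is bounded and $k\in\R$, then $\tilde z=z^\circ+k\zeta$ has finite cost. Indeed, $\Gamma(\tilde z)$ exceeds $a[\int_t^Tg(z^\circ)+U(X^\circ(T))]$ by at most a constant. Letting $k\to\pm\infty$, we get
\begin{equation}\label{firstT}
\EQ\dot\Gamma\zeta=\ip p{\xi(t)} .
\end{equation}
Thus $p$ is unique, and the convex function $V(t,\cdot,i)$ is $C^1$. Truncating $\upsilon$ extends \eqref{firstT} to $\upsilon\in L^2(ds\otimes\QQ)$.

Let $\Pi(s',s)$ be the flow of $\dot\xi=A(\alpha)\xi$. Applied conditionally on $\F_s$ with $\upsilon=0$, \eqref{firstT} says
\[
\nabla V(s,X(s))=\EQ\Big[\int_s^T\Pi(s',s)^\top\nabla_xg(z(s'))\,ds'+\Pi(T,s)^\top\nabla\psi(X(T))\,\Big|\,\F_s\Big].
\]
Hence \eqref{first} is \eqref{firstT} for a variation with $\upsilon=0$ after time $s$. For $\xi(t)=0$, Fubini's theorem turns \eqref{firstT} into
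\[
\EQ\int_t^T\ip{\nabla_ug(z)+B^\top\nabla V(s,X(s))}{\upsilon}\,ds=0,
\]
which gives \eqref{feedback}.

(iii) Apply the entropy inequality on $\F_s$ to $\int_t^sg(z')+V'(s,X'(s))$. By \eqref{DPP} and \eqref{density},
\[
\EQ\Big[\int_t^s\big(g(z')-g(z)\big)+V'(s,X'(s))-V(s,X(s))\Big]\le V'(t,y,i)-V(t,x,i).
\]
Substitute $g(z')-g(z)=\ip{\nabla g(z)}{\hat z}+g_0(\hat z)$ and subtract \eqref{first} with $\zeta=\hat z$. The result is \eqref{mixed}. If the two problems coincide, then
\[
\Ent(\QQ|\QQ')=V(t,y,i)-V(t,x,i)-\EQ[\Gamma(z')-\Gamma(z)],
\]
and the same substitution gives \eqref{identity}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
{\it Step 1. An integral estimate.} By Girsanov's theorem, $dW=w\,ds+dW^\QQ$ for an adapted process $w$ and a $\QQ$-Brownian motion $W^\QQ$. The entropy inequality, applied to stopped versions of $\int w\cdot dW-\frac12\int|w|^2$, gives
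\[
\tfrac12\EQ\int_t^s|w|^2\le\EQ\log\Lambda(s).
\]
It also gives
\[
\EQ\int_t^sg(z')\le\EQ\log\Lambda(s)+V'(t,y,i)-\uV'(s).
\]
For either choice of $\Xi$, write $d\Xi=\phi\,ds+\Sigma\,dW^\QQ$ with $\Sigma$ bounded, and put $\mathsf e=|\Xi|^2+|\phi|^2$. By \eqref{energy}, \eqref{gap} and conditioning,
\begin{equation}\label{datko}
\EQ\Big[\int_s^{s'}\mathsf e\,\Big|\,\F_s\Big]\le K\big(1+s'-s+|\Xi(s)|^2\big),\qquad s\le s'.
\end{equation}

{\it Step 2. Contraction of the second moment.} Let $\ell\ge1$. For $s\in[t,t+\ell]$, It\^o's formula and \eqref{datko} give
\[
\EQ|\Xi(t+\ell)|^2\le K\big(\ell+\EQ|\Xi(s)|^2\big).
\]
Average over $s$ and use \eqref{datko} again. This gives $\EQ|\Xi(t+\ell)|^2\le K\ell+K|\Xi(t)|^2/\ell$. Fix $\ell$ so large that the last coefficient is at most $1/4$.

{\it Step 3. Higher integrability.} Let $t\le t'\le t+\ell$, and consider the continuous increasing process
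\[
M(s)=1+|\Xi(t)|^2+\int_t^s\mathsf e+\sup_{s'\le s}\Big|\int_t^{s'}\Sigma\,dW^\QQ\Big|^2 .
\]
Then $|\Xi(s)|^2\le KM(s)$. By \eqref{datko} and Doob's inequality, $\EQ[M(t')|\F_s]\le K_3M(s)$ for some $K_3$. By right continuity this holds at stopping times too. Stopping when $M$ passes a level $k\ge M(t)$ gives
\[
\Psi(k):=\EQ(M(t')-k)^+\le K_3k\,\QQ(M(t')>k)=-K_3k\Psi'(k)\qquad\text{a.e.}
\]
Hence $\Psi(k)\le K_3M(t)(k/M(t))^{-1/K_3}$. It follows that
\[
Y=\frac{1+|\Xi(t')|^2}{1+|\Xi(t)|^2}
\]
satisfies $\EQ Y^{1+\eta}\le K$ for $\eta=1/(2K_3)$.

For $t'=t+\ell$ and large $|\Xi(t)|$, Step 2 gives $\EQ Y\le1/2$. By H\"older's inequality, $\EQ Y^{\nu/2}\le3/4$ for some $\nu>2$ close to $2$. For all initial states, therefore,
\[
\EQ(1+|\Xi(t+\ell)|^2)^{\nu/2}\le\tfrac34(1+|\Xi(t)|^2)^{\nu/2}+K .
\]
Iterate this inequality, and use the bound on $\EQ Y^{1+\eta}$ for the last incomplete interval.
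\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
We follow the scheme of the weak Harris theorem in \cite{HMS}. For $\mathbf x=(x,i)$ and $\mathbf y=(y,j)$, define
\[
d_t(\mathbf x,\mathbf y)=\min\{1,L_2\varrho_t(x,y,i)\}\ \text{ if }i=j,\qquad d_t(\mathbf x,\mathbf y)=1\ \text{ otherwise},
\]
where $L_2=2/(1-\kappa)$. We couple the two Markov processes started at $\mathbf x$ and $\mathbf y$, each under its own worst-case law. We write $\mathbf E$ for expectation under the coupling.

{\it Step 1. Close initial points.} Let $i=j$. Couple the driving paths $(W,\alpha)$ under $\QQ$ and $\QQ'$ maximally. Their law on the event that they agree is dominated by $\QQ$. Lemma \ref{lem:sync} with $\delta=0$ gives, for integers $k\ge1$,
\begin{equation}\label{couple}
\mathbf E\,d_{t+k\tau}\le\|\QQ-\QQ'\|_{\rm TV}+L_2\kappa^k\varrho_t .
\end{equation}
By \eqref{pinsker} and \eqref{identity}, the first term is at most $\varrho_t$. So $d_t<1$ implies $\mathbf E\,d_{t+k\tau}\le\frac{1+\kappa}2d_t$. The coupling is given by explicit densities, so it depends measurably on the initial points.

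{\it Step 2. Bounded initial points.} Let $|x|^2+|y|^2\le16K_1$, with $i,j$ arbitrary. By \eqref{density} and \eqref{gap}, $\Lambda(t+\tau)\ge c$. By irreducibility and the linear growth of the feedback, the event
\[
\{\alpha(t+\tau)=1,\ |X(t+\tau)|\le K\}
\]
has $\PP$-probability at least $c$, and hence $\QQ$-probability at least $c$. The same holds from $\mathbf y$.

Run the two processes independently for time $\tau$. If both events occur, continue with the coupling of Step 1; otherwise continue independently. In the first case the relative entropy and $\varrho_{t+\tau}$ are at most $K$. By \eqref{pinsker} and \eqref{couple}, the conditional mean of $d_{t+k\tau}$ is then at most $1-c+K\kappa^{k-1}$. Fix $k$ large. We obtain $\mathbf E\,d_{t+k\tau}\le1-c$.

{\it Step 3. A contraction.} Put $\omega=L_3+|x|^2+|y|^2$ with $L_3\ge1$, and $\tilde d_t=\sqrt{d_t\,\omega}$. Under any coupling, \eqref{drift} gives at time $t+k\tau$
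\[
\mathbf E\,\omega\le L_3+\tfrac12(|x|^2+|y|^2)+4K_1 .
\]
If $d_t<1$ or $|x|^2+|y|^2\le16K_1$, Steps 1 and 2 give $\mathbf E\,d_{t+k\tau}\le\kappa_1d_t$ with $\kappa_1<1$. Choose $L_3$ so that $\kappa_1(1+4K_1/L_3)<1$. In the remaining case $d_t=1$, and the mean of $\omega$ is reduced by the factor $(L_3+12K_1)/(L_3+16K_1)$. By the Cauchy--Schwarz inequality, in all cases
\[
\mathbf E\,\tilde d_{t+k\tau}\le\kappa_2\,\tilde d_t,\qquad\kappa_2<1 .
\]
Therefore a bound $|\phi(\mathbf x)-\phi(\mathbf y)|\le C\tilde d_{t+k\tau}$ for all pairs implies the bound $\kappa_2C\tilde d_t$ for $P_{t,t+k\tau}\phi$.

Let $\phi$ be bounded by $1$ and $1$-Lipschitz in $x$. By \eqref{identity}, \eqref{pinsker} and \eqref{var},
\[
|P_{T-1,T}\phi(\mathbf x)-P_{T-1,T}\phi(\mathbf y)|\le Kd_{T-1}\le K\tilde d_{T-1}.
\]
Iterate backward from $T-1$, and use \eqref{mom} on the remaining interval. This gives
\begin{equation}\label{mixb}
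|P_{t,T}\phi(\mathbf x)-P_{t,T}\phi(\mathbf y)|\le Ke^{-c_3(T-t)}(1+|x|+|y|)
\end{equation}
for some $c_3>0$. For $T-t<1$ the bound is trivial.

{\it Step 4. Quadratic test functions.} Let $\varphi\in\cK_N$. Let $\varphi_M$ be its composition with the projection onto the ball of radius $M\ge1$. The supremum and the Lipschitz constant of $\varphi_M$ are at most $KM^2$. Put $\delta=e^{-c(T-t)}|x|^2$, with $c$ from \eqref{mom}. Treating $\delta\le1$ and $\delta>1$ separately, we get from \eqref{mom}
\[
P_{t,T}|\varphi-\varphi_M|(\mathbf x)\le K\,\EQ\big[|X(T)|^2;\,|X(T)|>M\big]\le K\big(M^{2-\nu}+\delta\big).
\]
With $M=e^{c_3(T-t)/4}$, \eqref{mixb} yields
\[
|P_{t,T}\varphi(\mathbf x)-P_{t,T}\varphi(\mathbf y)|\le Ke^{-c(T-t)}(1+|x|^2+|y|^2).
\]
Integrate in $\mathbf y$ against $P_{0,t}((0,1),d\mathbf y)$, and use \eqref{mom} once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
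The normalization of Section \ref{sec:finite} makes sense for every $\theta>0$. After it, the last term of $H^\theta$ is $\frac12|\sigma^\top p|^2$, and $V_T$ is nondecreasing in $T$. It suffices to show that each of the following implies $\theta\le\theta^*$:

(a) $V_T(0,x,i)\le K(1+T+|x|^2)$ for all $T,x,i$;

(b) all $\sigma(j)\sigma(j)^\top$ are invertible, and for some $(x_0,i_0)$ we have $V_T(0,x_0,i_0)<\infty$ for all $T$.

{\it Step 1. The value at large states.} Define
\[
F(x)=\liminf k^{-2}V_T(t,ky,j)\qquad\text{as }k\to\infty,\ T-t\to\infty,\ y\to x,
\]
with $t$ and $j$ unrestricted. Then $F:\R^n\to[0,\infty]$ is lower semicontinuous and positively homogeneous of degree two. By Jensen's inequality and \eqref{path},
\begin{equation}\label{coercive}
V_T(t,x,j)\ge c|x|^2-K\qquad(T-t\ge1),
\end{equation}
so $F(x)\ge c|x|^2$. In case (a), taking $t=0$ and $T=k$ gives $F(x)\le K|x|^2$. In case (b), taking $y=x_0/k$ and letting $k$ grow fast with $T$ gives $F(0)=0$.

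{\it Step 2. An inequality at contact points.} Suppose that $F(x)<\infty$ and that the affine function $\ell(y)=F(x)+\ip p{y-x}$ lies below $F$. We claim that
\begin{equation}\label{contact}
H^\theta(x,i,p)\le0\qquad\text{for every }i .
\end{equation}
In this step constants may depend on $x$ and $p$. Fix $i$ and $\eta,\epsilon\in(0,1)$. By compactness on a large ball, and by \eqref{coercive} outside it,
\[
k^{-2}V_T(t+\epsilon,ky,j)\ge\ell(y)-\eta\qquad\text{for all }y,j,
\]
once $k$ and $T-t$ are large. Take a sequence $(k,t,T,y,j)$ that realizes $F(x)$. Below, $o(1)$ refers to this sequence.

Let $w=\sigma(i)^\top p$. Define $\tilde\QQ$ by conditioning on $\{\alpha=i\text{ on }[t+\epsilon^2,t+\epsilon]\}$ and giving $W$ the drift $kw$ on $[t,t+\epsilon]$. By irreducibility,
\[
k^{-2}\Ent(\tilde\QQ|\PP)=\tfrac12\epsilon|w|^2+o(1).
\]
This is where the transition rates disappear. Take any control of finite cost from $(t,ky,j)$, and put $(\xi,\upsilon)=(X,u)/k$. Conditioning at time $t+\epsilon$ and the entropy inequality give
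\begin{multline}\label{low}
k^{-2}J_T\ge\ell(y)+\E^{\tilde\QQ}\int_t^{t+\epsilon}\Big[g_0(\xi,\alpha,\upsilon)+\ip p{A\xi+B\upsilon+\sigma w}-\frac Kk(1+|\xi|+|\upsilon|)\Big]ds\\
-\tfrac12\epsilon|w|^2-\eta-o(1).
\end{multline}
Let $\upsilon_l$ attain the minimum in $H^\theta(x,l,p)$, and put $\tilde\upsilon=\upsilon-\upsilon_\alpha$. By (H2),
\[
g_0(\xi,\alpha,\upsilon)+\ip p{A\xi+B\upsilon}\ge H^\theta(x,\alpha,p)-\tfrac12|\sigma(\alpha)^\top p|^2-K|\xi-x|+c|\tilde\upsilon|^2 .
\]
By Gronwall's inequality, on $[t,t+\epsilon]$,
\[
\E^{\tilde\QQ}|\xi(s)-x|\le K\epsilon+K\,\E^{\tilde\QQ}\int_t^{t+\epsilon}|\tilde\upsilon|+o(1).
\]
Insert these two bounds in \eqref{low}. The terms linear in $|\tilde\upsilon|$ have coefficient at most $K\epsilon+o(1)$, and Young's inequality absorbs them into $c|\tilde\upsilon|^2$. The interval $[t,t+\epsilon^2]$ contributes an error $K\epsilon^2$. Uniformly in the control, we obtain
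\[
k^{-2}J_T\ge F(x)+\epsilon H^\theta(x,i,p)-K\epsilon^2-\eta-o(1).
\]
Take the infimum over controls and pass to the limit. Letting $\eta\downarrow0$ and then $\epsilon\downarrow0$ proves \eqref{contact}.

{\it Step 3. Construction of a storage function.} Let $\bar F$ be the convex envelope of $F$. The function $F$ is proper, lower semicontinuous and superlinear. Hence $\bar F$ is lower semicontinuous, and each $y$ in its domain is a convex combination $\sum\mu_lx_l$, $\mu_l>0$, with $\bar F(y)=\sum\mu_lF(x_l)$; see \cite[Corollary 3.47]{RW}. If $p\in\partial\bar F(y)$, the supporting affine function touches $F$ at every $x_l$. Since $H^\theta(\cdot,i,p)$ is convex, \eqref{contact} gives
\[
H^\theta(y,i,p)\le0\qquad\text{for all }p\in\partial\bar F(y),\ i\in\cM .
\]

Let $0<\theta'<\theta''<\theta$ and $\mu=\theta''/\theta'>1$. Using the minimizing control of $H^{\theta''}(y,i,p)$, we find
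\[
H^{\theta'}(y,i,\mu p)\le\mu H^{\theta''}(y,i,p)-(\mu-1)c|y|^2\le-c\big(|y|^2+|\sigma(i)^\top p|^2\big).
\]
In case (a) we have $|p|\le K|y|$, and in case (b) we have $|p|\le K|\sigma(i)^\top p|$. In both cases the right side is at most $-c(|y|^2+|p|^2)$.

For $M\ge1$, let $F_M(x)=\min_y\{\bar F(y)+\frac M2|x-y|^2\}$. This function is homogeneous of degree two and positive away from $0$. Its gradient is Lipschitz, and $p=\nabla F_M(x)$ belongs to $\partial\bar F(y)$ for $y=x-p/M$. Since $H^{\theta'}(\cdot,i,\cdot)$ is a quadratic form,
\[
H^{\theta'}(x,i,\mu p)\le(-c+K/M)\big(|y|^2+|p|^2\big).
\]
For large $M$ this is negative whenever $x\ne0$. Thus $\mu F_M$ is a storage function at level $\theta'$. As $\theta'<\theta$ was arbitrary, $\theta\le\theta^*$.
\end{proof}

\end{document}
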